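# WASSERSTEIN MOTIFS REVISITED: A COUNTEREXAMPLE AND AN ELEMENTARY CONVERGENCE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the alternating algorithm of *Wasserstein Motifs: Non-Deterministic Alignment of Ecological Networks*. The main theorem of that paper asserts that, for any fixed step size, the iterates converge to a first-order stationary point whenever an accumulated asymmetry error is bounded. This statement is false, so it cannot be proved at full strength. We give $2\times2$ instances in which every error term is zero and the limit is infeasible. We then prove the entire conclusion, for every fixed step size, after one change to the hypothesis: the errors are added entry by entry in absolute value. The proof consists of a telescoping inequality and a comparison of two limit points. It uses no external convergence theorem and no Kurdyka–Łojasiewicz inequality. For standard decaying step sizes, the same argument gives the conclusion with no hypothesis on the iterates.

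## 1 INTRODUCTION

Network alignment seeks correspondences between the nodes of two networks. The Wasserstein Motifs paper, cited below as WM, aligns food webs by minimizing a nonconvex quadratic over matrices with bounded row and column sums. Its algorithm adapts the KL Bregman alternating projected gradient method (KL-BAPG) of Li et al. (2023). Theorem 1 of WM claims convergence to a stationary point when the *accumulative asymmetrical error* (AAE) is bounded. Xu et al. (2026, Proposition 1) make an analogous claim for a related objective.

The proof in WM appeals to Li et al. (2023, Theorem 3.6). That theorem says only that limit points are fixed points of the iteration. It gives neither convergence of the sequence nor stationarity, and Li et al. themselves point out that a constant step leaves a feasibility gap. For equality marginals, Zhang & Uribe (2026) close this gap with safeguarded decreasing steps. They obtain a stationary accumulation point under an additional assumption on the vanishing entries.

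Convergence of the whole sequence is known for related dynamics. Chen & So (2026) prove it for entropic gradient steps through a scaled Kurdyka–Łojasiewicz property. They require small steps and exact projections onto the full feasible set, so their theorem does not cover the alternating scheme. Closest to our method are Akin & Hofbauer (1982) and Losert & Akin (1983) on selection dynamics. They use the symmetry of the interaction to control a logarithmic function anchored at a limit point. We borrow that idea, but subtract the functions anchored at *two* limit points, in the spirit of Opial (1967). The objective then cancels, so it need not decrease along the iterates.

*This paper makes three contributions:*

1. *Counterexample:* Theorem 1 of WM fails for every choice of its parameters $\alpha,\epsilon,\gamma$ (Proposition 1).
2. *Corrected theorem:* Its conclusion holds for every fixed step size under an entrywise AAE assumption, by a self-contained elementary proof (Theorem 1).
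3. *Unconditional convergence:* With suitably decaying steps, no AAE assumption is needed (Theorem 2).

**Notations:** We write $\odot$ for the entrywise product, $\preceq$ for the entrywise order, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The functions $\exp$ and $\log$ act entrywise. For positive scalars and matrices, put
$$d(u,v)=u\log(u/v)-u+v,\qquad D(X,Y)=\sum_{i,j}d(X_{ij},Y_{ij}).$$
Constants in $O(\cdot)$ never depend on the iteration index, and $\asymp$ means equality up to such positive constant factors.

## 2 NON-DETERMINISTIC NETWORK ALIGNMENT

As in WM, two undirected networks have symmetric adjacency matrices $A_1\in\mathbb R^{m\times m}$, $A_2\in\mathbb R^{n\times n}$ and positive node weights $\mu\in\mathbb R^m$, $\nu\in\mathbb R^n$. Fix $C\in\mathbb R_+^{m\times n}$, $\alpha\in[0,1]$ and $\epsilon>0$, and put $C_\epsilon=C-\epsilon1_m1_n^\top$. The alignment problem is
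$$\min_{T\in\mathcal C_1\cap\mathcal C_2}g(T):=f(T,T),\qquad f(X,Y):=\alpha\langle X,A_1(C_\epsilon\odot Y)A_2\rangle+\tfrac{1-\alpha}{2}\langle C_\epsilon,X+Y\rangle,\tag{1}$$
where $\mathcal C_1=\{T\succeq0:T1_n\preceq\mu\}$ and $\mathcal C_2=\{T\succeq0:T^\top1_m\preceq\nu\}$.

Let $\mathcal E$ index the $mn$ entries, and let $\mathcal M$ index the $m+n$ rows and columns. Each $a\in\mathcal E\cup\mathcal M$ has an affine *slack* $s_a(T)$, namely $T_{ij}$, $\mu_i-(T1_n)_i$ or $\nu_j-(T^\top1_m)_j$. A matrix $Z$ is a *first-order stationary point* of (1) if it is feasible and
$$\nabla g(Z)=\sum_a\lambda_a\nabla s_a\quad\text{for some }\lambda_a\ge0\text{ with }\lambda_as_a(Z)=0.$$

### 2.1 COMPUTATION AND CONVERGENCE OF ALIGNMENTS

The partial gradients of $f$ in its first and second arguments are
$$Q(Y)=\alpha A_1(C_\epsilon\odot Y)A_2+\tfrac{1-\alpha}2C_\epsilon,\qquad Q'(X)=\alpha C_\epsilon\odot(A_1XA_2)+\tfrac{1-\alpha}2C_\epsilon.$$
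Their linear parts are adjoint, and $Q+Q'=\nabla g$. Starting from $T^{(0)}=\frac1{mn}1_m1_n^\top$, Algorithm 1 of WM computes, with the iterates numbered consecutively,
$$\hat T^{(k)}=P_{\mathcal C_1}\big(T^{(k)}\odot e^{-\gamma Q(T^{(k)})}\big),\qquad T^{(k+1)}=P_{\mathcal C_2}\big(\hat T^{(k)}\odot e^{-\gamma Q'(\hat T^{(k)})}\big).\tag{2}$$
Here $P_{\mathcal C_1}$ rescales row $i$ to have sum $\mu_i$ if its sum exceeds $\mu_i$, and otherwise leaves it unchanged. The map $P_{\mathcal C_2}$ does the same for the columns and $\nu$.

**Assumption 1** (Bounded AAE, as in WM). $\sum_{k\ge0}\big(D(\hat T^{(k)},T^{(k+1)})-D(T^{(k+1)},\hat T^{(k)})\big)<\infty$.

Theorem 1 of WM asserts that, for every $\gamma>0$, this assumption makes the iterates converge to a first-order stationary point of (1).

**Proposition 1.** *For all $\alpha\in[0,1]$, $\epsilon>0$ and $\gamma>0$, there is an instance with $m=n=2$ and probability weights in which every term of the series in Assumption 1 is zero, while $T^{(k)}$ equals one infeasible matrix for all $k\ge1$. For $\alpha=0$, the weights can be taken uniform, with $\hat T^{(k)}$ constant and infeasible as well.*

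In these instances the asymmetries of different entries cancel. We therefore strengthen the assumption by forbidding cancellation.

**Assumption 2** (Entrywise bounded AAE). $\sum_{k\ge0}\sum_{i,j}\big|d(\hat T^{(k)}_{ij},T^{(k+1)}_{ij})-d(T^{(k+1)}_{ij},\hat T^{(k)}_{ij})\big|<\infty$.

This is the sum that Appendix C of WM actually estimates when it justifies Assumption 1 for decaying steps. At a fixed step it is a real restriction, but it can hold. For example, take uniform probability weights, $\alpha=0$ and $C=\epsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The iterates then tend geometrically to $\frac12I$, and Assumption 2 holds for every $\gamma$.

**Theorem 1.** *Let the data of (1) and the step size $\gamma>0$ be arbitrary, and let Assumption 2 hold. Then $T^{(k)}$ and $\hat T^{(k)}$ converge to the same first-order stationary point of (1).*

Appendix B proves Theorem 1 and Proposition 1. Appendix C removes the assumption for step sizes such as $\gamma_k=\gamma(k+1)^{-p}$ with $\frac12<p\le1$.

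## 3 CONCLUSIONS AND FUTURE WORK

Bounded AAE does not make the fixed-step algorithm converge to a stationary point. The claimed conclusion is recovered by taking the error entrywise or by letting the steps decay, and both results follow from one elementary lemma. That lemma uses the quadratic form of the objective and gives no rate. Rates, and conditions on the networks that guarantee Assumption 2 at a fixed step, remain to be found.

## REFERENCES

E. Akin and J. Hofbauer. Recurrence of the unfit. *Mathematical Biosciences*, 61, 1982.

H. Chen and A. M.-C. So. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035, 2026.

J. Li, J. Tang, L. Kong, H. Liu, J. Li, A. M.-C. So, and J. Blanchet. A convergent single-loop algorithm for relaxation of Gromov-Wasserstein in graph data. *ICLR*, 2023. arXiv:2303.06595.

V. Losert and E. Akin. Dynamics of games and genes: Discrete versus continuous time. *Journal of Mathematical Biology*, 17:241–251, 1983.

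Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, 73:591–597, 1967.

P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56:301–319, 1992.

WM. *Wasserstein Motifs: Non-Deterministic Alignment of Ecological Networks*. Manuscript.

Y. Xu, C. Taveras, L. Beaudrot, and C. A. Uribe. Identifying common backbones of interactions underlying food webs via non-deterministic alignments. arXiv:2607.27496, 2026.

A. Zhang and C. A. Uribe. Adaptive Bregman alternating projections for feasible Gromov–Wasserstein learning. arXiv:2610.04264, 2026.

## A ALGORITHM ANALYSIS

Let iteration $k$ of (2) use a step $\gamma_k>0$, where $\gamma_k$ is nonincreasing and $\gamma_k/\gamma_{k+1}$ is bounded. This includes constant steps. Merge the iterates into one bounded sequence of positive matrices,
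$$X_{2k}=T^{(k)},\qquad X_{2k+1}=\hat T^{(k)}.$$
Half-step $t$ takes $X_t$ to $X_{t+1}$. It uses the step $\beta_t=\gamma_{\lfloor t/2\rfloor}$ and the map $Q_t$, which is $Q$ for even $t$ and $Q'$ for odd $t$.

For $a\in\mathcal E$, define $\rho_{t,a}$ by $X_{t+1,a}=X_{t,a}e^{-\beta_t\rho_{t,a}}$. For $a\in\mathcal M$, let $e^{-\beta_t\rho_{t,a}}\le1$ be the factor that the projection assigns to $a$. This factor is $1$ for columns in a row step and for rows in a column step. Taking logarithms in (2), and noting that a rescaled row or column has zero slack, gives
$$Q_t(X_t)=\sum_a\rho_{t,a}\nabla s_a,\qquad\text{with }\rho_{t,a}\ge0\text{ and }\rho_{t,a}s_a(X_{t+1})=0\text{ for }a\in\mathcal M.\tag{3}$$

Let $f_t$ be the value of $f$ on the pair $X_t,X_{t+1}$, with the odd-indexed matrix as first argument. This sequence is bounded. Put
$$b_t=D(X_{t+1},X_t)\ge0,\qquad\Delta_t=D(X_t,X_{t+1})-b_t.$$
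The next lemma reproves two known estimates: the half-step bound of WM (Appendix C), and the descent computation behind Li et al. (2023, Proposition 3.5).

**Lemma 1.** *The vectors $\rho_t$ are bounded, and for $t\ge1$,*
$$D(X_t,X_{t+2})-\Delta_t\le\beta_{t+1}(f_t-f_{t+1})+b_t-b_{t+1}.\tag{4}$$

*Proof.* Let $B$ bound the absolute values of the entries of all $Q_t(X_t)$. For $t\ge2$, the matrix projected in half-step $t$ is entrywise at most $e^{B(\beta_{t-1}+\beta_t)}X_{t-1}$, and $X_{t-1}$ already satisfies the constraints being enforced. Hence $\rho_{t,a}\le B(1+\beta_{t-1}/\beta_t)$ for $a\in\mathcal M$. By (3), the remaining coordinates are bounded too.

Since $f$ is affine in each argument, (3) gives
$$f_t-f_{t+1}=\langle Q_{t+1}(X_{t+1}),X_t-X_{t+2}\rangle=\sum_a\rho_{t+1,a}\big(s_a(X_t)-s_a(X_{t+2})\big).$$
The terms with $a\in\mathcal M$ are nonnegative, by (3) and because $X_t$ and $X_{t+2}$ are outputs of the same projection. Dropping them yields
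$$\begin{aligned}\beta_{t+1}(f_t-f_{t+1})&\ge\langle\log X_{t+1}-\log X_{t+2},\,X_t-X_{t+2}\rangle\\&=D(X_t,X_{t+2})-D(X_t,X_{t+1})+b_{t+1},\end{aligned}$$
which is (4). $\square$

We also record two scalar estimates. If $u=ve^\sigma$, then
$$d(u,v)=v\sigma^2\int_0^1xe^{\sigma x}\,dx,\qquad d(u,v)-d(v,u)=v\sigma^3\int_0^1x(1-x)e^{\sigma x}\,dx.$$
Thus, for $\sigma$ in a bounded range,
$$d(u,v)\asymp d(v,u)\asymp v\sigma^2,\qquad|d(u,v)-d(v,u)|\asymp v|\sigma|^3.\tag{5}$$

## B PROOF OF CLAIMS

### B.1 PROOF OF THEOREM 1

**Lemma 2** (Summable residuals force convergence). *Let $G_0,G_1$ be affine maps of $\mathbb R^{m\times n}$ with adjoint linear parts, and put $G_t=G_{t\bmod2}$. Let $\beta_t>0$ be nonincreasing and let $\delta_t\ge0$, with $\sum_t\beta_t=\infty$ and $\sum_t\beta_t\delta_t<\infty$. Suppose that bounded sequences of positive matrices $Y_t$ and of vectors $r_t\in\mathbb R^{\mathcal E}\times\mathbb R_+^{\mathcal M}$ satisfy:*

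(i) *$Y_{t+1,a}=Y_{t,a}e^{-\beta_tr_{t,a}}$ and $Y_{t+1,a}|r_{t,a}|^3=O(\delta_t)$ for $a\in\mathcal E$;*

(ii) *$s_a(Y_{t+1})=O(\delta_t)$ whenever $a\in\mathcal M$ and $r_{t,a}>0$;*

(iii) *$G_t(Y_t)=\sum_ar_{t,a}\nabla s_a+O(\delta_t)$.*

*Then $Y_t$ converges to a matrix $Z$, and $\frac12(G_0(Z)+G_1(Z))=\sum_a\lambda_a\nabla s_a$ for some $\lambda_a\ge0$ with $\lambda_as_a(Z)=0$.*

*Proof of Lemma 2.* By (i), $|Y_{t+1,a}-Y_{t,a}|^3=O(\beta_t\delta_t)$, so $Y_{t+1}-Y_t\to0$.

**Two limit points.** For $I\subseteq\mathcal E\cup\mathcal M$, let $\mathcal S_I=\operatorname{span}\{\nabla s_a:a\in I\}$. Call the finitely many continuous functions
$$|s_a(\cdot)|,\qquad\operatorname{dist}(G_0(\cdot),\mathcal S_I),\qquad\operatorname{dist}(G_1(\cdot),\mathcal S_I)$$
*tests*. Choose a limit point $Z$ of $(Y_t)$ at which as many tests as possible are positive, and suppose that $Y_t\not\to Z$.

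Take $\theta>0$ and a closed ball $\mathcal B$ centered at $Z$ such that every test positive at $Z$ exceeds $\theta$ on $\mathcal B$, and $Y_t\notin\mathcal B$ infinitely often. Choose times $t_l\to\infty$ with $Y_{t_l}\in\mathcal B$ and $Y_{t_l}\to Z$. Let $t_l'\ge t_l$ be the last time before the sequence next leaves $\mathcal B$. The increments tend to zero, so along a subsequence $Y_{t_l'}$ tends to a point $Z'$ on the boundary of $\mathcal B$. In particular, $Z'\ne Z$.

Every test positive at $Z$ is positive at $Z'$. By maximality, no other test is positive at $Z'$. Therefore
$$\text{a test that is at most $\theta$ somewhere on $\mathcal B$ vanishes at both $Z$ and $Z'$.}\tag{6}$$

**An almost conserved quantity.** We show that $\langle Z-Z',\log Y_t\rangle$ barely changes inside $\mathcal B$. Precisely, for $t_l<t<t_l'$,
$$\sum_{a\in\mathcal E}(Z_a-Z'_a)\,r_{t,a}=O(\delta_{t-1}+\delta_t).\tag{7}$$
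The left side is bounded, so we may assume that $\delta_{t-1}+\delta_t$ is below any fixed positive constant.

Fix $\eta>0$ with $\eta\,mn\le\theta/2$. For $j\in\{t-1,t\}$, let
$$I_j=\{a\in\mathcal E:|r_{j,a}|>\eta\}\cup\{a\in\mathcal M:r_{j,a}>0\}.$$
Conditions (i)–(iii) give
$$\operatorname{dist}(G_j(Y_j),\mathcal S_{I_j})\le\theta/2+O(\delta_j),\qquad|s_a(Y_{j+1})|=O(\delta_j)\quad(a\in I_j).$$
These quantities are thus at most $\theta$. By (6), the matrices $G_j(Z)$ and $G_j(Z')$ lie in $\mathcal S_{I_j}$, and $s_a(Z)=s_a(Z')=0$ for $a\in I_j$.

In particular, $Z-Z'$ is orthogonal to $\mathcal S_{I_t}$. This space contains $G_t(Z)$ and all terms of (iii) with $a\in\mathcal M$. So, up to $O(\delta_t)$, the left side of (7) equals
$$\langle Z-Z',\,G_t(Y_t)-G_t(Z)\rangle=\langle G_{t-1}(Z)-G_{t-1}(Z'),\,Y_t-Z\rangle,$$
where the equality is adjointness. Write
$$G_{t-1}(Z)-G_{t-1}(Z')=\sum_{a\in I_{t-1}}c_a\nabla s_a.$$
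The coefficients can be chosen bounded, because the parity of $t$ and the set $I_{t-1}$ take finitely many values. The last inner product is then $\sum_{a\in I_{t-1}}c_as_a(Y_t)=O(\delta_{t-1})$. This proves (7).

**Convergence.** Multiply (7) by $\beta_t$ and sum over $t_l<t<t_l'$. The left side telescopes by (i). The right side is bounded by a tail of a convergent series, since $\beta_t\le\beta_{t-1}$. Hence
$$\langle Z-Z',\,\log Y_{t_l+1}-\log Y_{t_l'}\rangle\to0.$$
By (6), $Z$ and $Z'$ have the same zero entries. Passing to the limit therefore gives
$$\sum_{a:\,Z_a>0}(Z_a-Z_a')(\log Z_a-\log Z_a')=0.$$
The logarithm is strictly increasing, so $Z=Z'$, a contradiction. Thus $Y_t\to Z$.

**Multipliers.** We average the multipliers, a familiar device in interior-point analysis (cf. Tseng & Luo, 1992). Put $\Gamma_N=\sum_{t<N}\beta_t$, and let $\lambda$ be a limit point of $\Gamma_N^{-1}\sum_{t<N}\beta_tr_t$. The total weights of the even and odd times differ by at most $\beta_0$. Averaging (iii) therefore gives $\frac12(G_0(Z)+G_1(Z))=\sum_a\lambda_a\nabla s_a$.

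For $a\in\mathcal M$ we have $\lambda_a\ge0$, and averaging $r_{t,a}s_a(Y_{t+1})=O(\delta_t)$ gives $\lambda_as_a(Z)=0$. For $a\in\mathcal E$, the average of $r_{t,a}$ equals $\Gamma_N^{-1}\log(Y_{0,a}/Y_{N,a})$. Its lower limit is nonnegative because $Y_N$ is bounded, and it tends to zero if $Z_a>0$. $\square$

*Proof of Theorem 1.* Put $e_t=\sum_{a\in\mathcal E}X_{t+1,a}|\rho_{t,a}|^3$. By Lemma 1 and (5), we have $|\Delta_t|=O(e_t)$, and Assumption 2 says that $\sum_{t\text{ odd}}e_t<\infty$. We first extend this to even $t$.

Let $u,v,w$ be the values of one entry in $X_t,X_{t+1},X_{t+2}$. Put $\sigma=\log(u/v)$ and $\tau=\log(v/w)$. By Lemma 1, $|\sigma|,|\tau|\le L$ for a fixed $L>0$. This entry contributes to the left side of (4) the amount
$$H=d(u,w)-d(u,v)+d(v,u)=d(v,u)+d(v,w)+(u-v)\tau.$$
There are two cases.

- If $|\tau|\le\frac14e^{-2L}|\sigma|$, the second expression gives
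$$H\ge v\big(\tfrac12e^{-L}\sigma^2-e^L|\sigma\tau|\big)\ge\frac{e^{-L}}{4L}\,v|\sigma|^3.$$
- Otherwise $|\sigma|=O(|\tau|)$, and the first expression together with (5) gives $H\ge-O(v|\sigma|^3)$.

In both cases, $H$ is at least a fixed positive multiple of $v|\sigma|^3$ minus $O(v|\tau|^3)$. Since $v\asymp w$, summing over the entries gives constants $\kappa,K>0$ with
$$D(X_t,X_{t+2})-\Delta_t\ge\kappa e_t-Ke_{t+1}.\tag{8}$$

Now sum (4) over $1\le t\le N$. The right side telescopes and is bounded above independently of $N$. On the left, use (8) for even $t$ and the lower bound $-O(e_t)$ for odd $t$. It follows that $\sum_{t\text{ even}}e_t<\infty$.

By (3), Lemma 2 applies with $Y_t=X_t$, $r_t=\rho_t$, $G_t=Q_t$, $\beta_t=\gamma$ and $\delta_t=e_t$. So $X_t$ converges. Its limit is feasible because the iterates lie alternately in the closed sets $\mathcal C_1$ and $\mathcal C_2$. It is stationary because $Q+Q'=\nabla g$. $\square$

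### B.2 PROOF OF PROPOSITION 1

*Proof of Proposition 1.* Take $A_1=A_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\nu=(\frac12,\frac12)$.

**Uniform weights and $\alpha=0$.** Let $\mu=\nu$ and $z=e^{\gamma\epsilon/4}>1$, and put
$$C=\frac\epsilon2\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad E=\begin{pmatrix}z^2&z\\z&1\end{pmatrix},\qquad U=\frac1{2(z+1)}\begin{pmatrix}z&1\\z&1\end{pmatrix}.$$
Both half-steps multiply entrywise by $e^{-\gamma C_\epsilon/2}=E$. The rows of $T^{(0)}\odot E$ are proportional to $(z,1)$ and have sums above $\frac12$. Hence $\hat T^{(0)}=U$. Next,
$$U\odot E=\frac1{2(z+1)}\begin{pmatrix}z^3&z\\z^2&1\end{pmatrix}$$
has column sums $z^2/2$ and $1/2$, so the column step sends $U$ to $U^\top$. By transposition, the row step sends $U^\top$ to $U$.

Thus $\hat T^{(k)}=U$ and $T^{(k+1)}=U^\top$ for all $k\ge0$. Transposing both arguments preserves $D$, so every term in Assumption 1 vanishes. But the first column of $U$ and the first row of $U^\top$ both sum to $z/(z+1)>\frac12$. Both matrices are infeasible.

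**Arbitrary $\alpha$.** For small $\zeta>0$, let $\mu=(\frac12-\zeta,\frac12+\zeta)$, and define
$$U_{ij}=\frac{\mu_i}2,\qquad V_{ij}=\frac{1-\mu_i}2,\qquad c_i=\frac{2}{\gamma(1-\alpha\mu_i)}\Big(\frac{\gamma\epsilon}8+\log\frac{1-\mu_i}{\mu_i}\Big),\qquad C_{ij}=\epsilon-c_i.$$
At $\zeta=0$ we have $c_i\in[\epsilon/4,\epsilon/2]$. Hence $C$ is positive for small $\zeta$.

For $X\in\{T^{(0)},V\}$, the matrix $X\odot e^{-\gamma Q(X)}$ has equal columns. At $\zeta=0$ its $i$th row sum strictly exceeds $\mu_i$, because every entry of $Q(X)$ is negative. By continuity this persists for small $\zeta$. So the row step sends both $T^{(0)}$ and $V$ to $U$.

Moreover, $Q'(U)_{ij}=-c_i(1-\alpha\mu_i)/2$, which gives $U\odot e^{-\gamma Q'(U)}=e^{\gamma\epsilon/8}V$. The columns of $V$ sum to $\frac12$, so the column step sends $U$ to $V$.

Thus $\hat T^{(k)}=U$ and $T^{(k+1)}=V$ for all $k\ge0$. Exchanging the two rows exchanges $U$ and $V$, so $D(U,V)=D(V,U)$. Finally, the first row of $V$ sums to $\frac12+\zeta>\mu_1$, so $V$ is infeasible. $\square$

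## C CONVERGENCE WITHOUT AN AAE ASSUMPTION

Appendix C of WM shows that small decaying steps make the AAE summable, but it does not prove convergence for those steps. Lemma 2 supplies that conclusion. The weighted summation below parallels the one in Zhang & Uribe (2026).

**Theorem 2.** *Run (2) with nonincreasing steps $\gamma_k>0$ such that $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$ and $\gamma_k/\gamma_{k+1}$ is bounded. Then, for arbitrary data, $T^{(k)}$ and $\hat T^{(k)}$ converge to the same first-order stationary point of (1).*

*Proof.* Lemma 1 and (5) give
$$X_{t+1}-X_t=O(\beta_t),\qquad b_t=O(\beta_t^2),\qquad\Delta_t=O(\beta_t^3).$$
In particular, $b_t(\beta_{t+1}^{-1}-\beta_t^{-1})=O(\beta_t-\beta_{t+1})$. Dividing (4) by $\beta_{t+1}$ therefore yields
$$\frac{D(X_t,X_{t+2})}{\beta_{t+1}}\le f_t-f_{t+1}+\frac{b_t}{\beta_t}-\frac{b_{t+1}}{\beta_{t+1}}+O(\beta_t-\beta_{t+1})+O(\beta_t^2).$$
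The partial sums of the right side are bounded above, so $\sum_kD(T^{(k)},T^{(k+1)})/\gamma_k<\infty$.

Put
$$r_k=\rho_{2k}+\rho_{2k+1},\qquad\delta_k=\gamma_k+\sum_{a\in\mathcal E}T^{(k+1)}_a\,r_{k,a}^2.$$
Then $T_a^{(k+1)}=T_a^{(k)}e^{-\gamma_kr_{k,a}}$, and (5) gives $\sum_k\gamma_k\delta_k<\infty$.

Apply Lemma 2 to $Y_k=T^{(k)}$, with steps $\gamma_k$ and with $G_0=G_1=\nabla g$, whose linear part is self-adjoint. Condition (i) holds because $r_k$ is bounded. For (ii), if $a\in\mathcal M$ and $r_{k,a}>0$, then $s_a$ vanishes at $\hat T^{(k)}$ or at $T^{(k+1)}$, so $s_a(T^{(k+1)})=O(\gamma_k)$. For (iii), equation (3) gives
$$\sum_ar_{k,a}\nabla s_a=Q(T^{(k)})+Q'(\hat T^{(k)})=\nabla g(T^{(k)})+O(\gamma_k).$$
Hence $T^{(k)}$ converges to a matrix $Z$ with the required multipliers. Since $\hat T^{(k)}-T^{(k)}\to0$, the sequence $\hat T^{(k)}$ has the same limit, and so $Z\in\mathcal C_1\cap\mathcal C_2$. $\square$
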